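# Asymptotic Safety Without an Equilibrium: A Sharp Compute Threshold Against Time-Bounded Opponents When Seats Alternate

Claude

*Autonomous unpublished manuscript*

## Abstract

The proof that "Risk What You've Won" (RWYW) is asymptotically safe needs an exact equilibrium to fall back on, and in large games none is available. We determine how much computation asymptotic safety requires when the players alternate seats, the games are accessed through a simulator, and the opponent is a randomized, adaptive program with bounded running time. Suppose the opponent uses $O(t^d)$ steps in the first $t$ rounds, for a known integer $d\ge2$, and the agent may use $O(c(t)t^d)$ steps, for a nondecreasing $c\ge1$. A single agent can be asymptotically safe against all such opponents, in every sequence of finite zero-sum games with bounded payoffs, if and only if $\sum_t 1/(t\,c(t))<\infty$. An advantage of $\log^{1+\varepsilon}t$ therefore suffices, and an advantage of $\log t$ does not. Against any opponent, the same agent has vanishing average regret to every policy that takes at most $t^{d-1}$ steps in round $t$. It replaces the equilibrium by a ladder of simulated opponents, ranked by realized winnings, in which the real opponent unknowingly takes part.

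**Keywords:** Safety, Exploitation, Game Theory, Bounded Computation

## 1 Introduction

An agent that exploits a weak opponent needs a way to stop losing if the opponent turns out to be strong. The standard remedy is to return to equilibrium play [9, 18]. A recent paper [2] shows that RWYW, which decides when to return using only realized winnings, is *asymptotically safe*: almost surely, its long-run average payoff is at least the game value.

That paper seeks a method that is both scalable and asymptotically safe, but it obtains the two properties from different algorithms. Its theorem assumes an exact equilibrium. Its implementation substitutes a baseline trained for 1500 iterations of Monte Carlo CFR, so its protection is relative to that baseline, which may be far from optimal in a game like Connect 4. The implementation nevertheless does well against other programs with modest computing budgets. This raises a basic question: can an agent that cannot solve the game still secure its true value against every opponent of comparable computing power?

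We answer this question for matches in which the players alternate seats and the games are given by a simulator. Fix an integer $d\ge2$ and a nondecreasing function $c\ge1$. We show that an agent running in time $c(t)t^d$ can be asymptotically safe against all opponent programs running in time $t^d$, in every sequence of finite games with bounded payoffs, exactly when

$$\sum_{t\ge1}\frac1{t\,c(t)}<\infty. \tag{1}$$

The two directions are Theorems 5.1 and 6.1. The agent needs no equilibrium, value estimate or best-response oracle. It is never shown the opponent's code or private information. The threshold does not involve the size of the games.

The method is to enter the real opponent in a private tournament with simulated opponents, relaying moves whenever it is due to play one of them. Ranking the entrants by what they have won prevents all but a few from winning much. The tournament treats the real opponent like any other entrant, so it is unlikely to be among those few.

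This also gives a finite bound for a single fixed game with alternating seats. If the opponent is drawn from a model that the agent can sample, then $n-1$ simulated opponents hold the expected shortfall after $T$ rounds to $T/n+2\sqrt T$ (Theorem 4.3). For agents that access the model only through samples, the term $T/n$ is optimal, including its constant (Theorem 6.2).

## 2 Related Work

McCracken and Bowling [18] and Ganzfried and Sandholm [9] developed the idea of financing exploitation with earlier gains. We take RWYW from [9] and asymptotic safety from [2]. Müller et al. [19] obtain constant expected loss together with $\tilde O(\sqrt T)$ regret, given an equilibrium of full support. Jeary and Turrini [13] allow an imperfect baseline and measure safety relative to it. Li and Huang [17] certify candidate strategies by a best response in the full game, and Guo [10] maintains a floor set by a certified blueprint. Each of these guarantees rests on a strategy with a good worst case. We require no such strategy and restrict the opponent instead. Finding one can be expensive even with a best-response oracle [12].

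Imitation is another way to avoid solving a game. Feldman, Kalai and Tennenholtz [7] show that a copycat who sees the opponent's actions nearly ties any opponent in a symmetric matrix game, and Ablin and Cohen [1] extend this to Markov games. Their bounds grow polynomially with the number of actions or states. Duersch et al. [6] identify games in which simple imitation cannot be beaten by much. Freund et al. [8] learn to exploit particular classes of bounded adversaries in small matrix games.

The closest guarantees that are independent of game size are the sampled security policies of Bopardikar et al. [5], which protect against an opponent who chooses among randomly sampled strategies in a one-shot game. Our opponents learn throughout the match and may adapt to whatever the agent has sampled. Populations of simulated players are also used for training, as in PSRO [14] and the AlphaStar league [20]. In our method the real opponent is a member of the population during play.

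We borrow several classical devices. Relaying moves between tables is the "chess grandmaster" trick [4], and matching players by score is the Swiss tournament system. Making a real observation exchangeable with simulated ones underlies Monte Carlo tests [3]. Weighting all programs goes back to Levin [16]. Our exploiter is regret matching [11] with standard importance-weighted estimates [15]. The new contributions are the ladder's safety guarantee and the exact threshold (1).

## 3 Background

Let $G_1,G_2,\dots$ be finite two-player zero-sum extensive-form games with payoffs in $[-\frac12,\frac12]$. They may have chance moves and hidden information, and need not be symmetric. A repeated game is the case in which all $G_t$ are equal. We allow the games to grow because a fixed finite game could eventually be solved, which would hide the difficulty from an asymptotic analysis.

*Round $t$* consists of two hands of $G_t$. The opponent has seat 1 in the first hand and seat 2 in the second. Players observe their own information sets and payoffs, and nothing else about each other. Every game has a *default strategy* for each seat, such as taking the first legal action. We assume nothing about its quality.

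### 3.1 Safety

Let $X_t\in[-1,1]$ be the agent's payoff in round $t$, and let $W_T=\sum_{t\le T}X_t$. The values of the two seats cancel, so each round has value zero. The *shortfall* is $(-W_T)^+$, where $x^+=\max(x,0)$. Following [2], the agent is *asymptotically safe* against an opponent if

$$\liminf_{T\to\infty}W_T/T\ge0\quad\text{almost surely.}$$

### 3.2 Risk What You've Won

It is useful to separate the decision to exploit from the fallback. An *exploiter* is a program that, before each round, either *takes* the round and plays it, or *passes*.

We use the following form of RWYW. Given any program for exploiting the opponent, let $k$ be its total realized payoff in the rounds it has taken. Take round $t$ if $k\ge-\sqrt t$, and pass otherwise. After $T$ rounds,

$$k\ge-\sqrt T-1 \tag{2}$$

on every path. Safety thus comes down to not losing much in the passed rounds. This is the job for which earlier work uses an equilibrium.

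### 3.3 Opponent Models and Computation

An opponent may have arbitrary memory and may adapt to everything it observes. We describe it by a probability distribution $\nu$ over *seeds*, where a seed specifies a procedure together with all its random choices. An *opponent model* is a distribution $\mu$ over seeds from which the agent can start independent *copies*. The opponent has *weight $w\in(0,1]$* in the model if $\mu\ge w\nu$. It is *covered* if $\nu$ is absolutely continuous with respect to $\mu$, which holds whenever it has positive weight.

Programs are finite texts run on a random-access machine with unit-cost exact arithmetic, comparisons and uniform random draws. Such a machine can interpret many programs side by side at constant cost per interpreted step.

Programs access the games through a simulator. They may open a private hand of any $G_s$ and play both seats, receiving each seat's observations separately. Each word exchanged in a real or simulated hand costs one step. So does turning a seat over to the default strategy for the rest of a hand. Chance moves in different hands are independent.

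A program *runs in time $f(t)$* in a match if, almost surely, its total number of steps through round $t$ is $O(f(t))$. The implied constant may be random. The agent may consult a fixed table of integers that does not depend on the games or the opponent. We use this only to store a parameter schedule, which spares us computability assumptions on $c$.

## 4 Asymptotic Safety Without an Equilibrium

### 4.1 Why One Copy Is Not Enough

In a *ranking game*, the numbers $1,\dots,N$ are ranked in an order known only to the simulator. Each player privately names a number, and the higher-ranked number wins $\frac12$. Equal numbers tie, only the payoff is announced, and the default is to name 1. Equilibrium play requires finding the top number.

Suppose the opponent tosses a coin to choose between two numbers and then names that number forever. An agent that lets one independent copy play for it has expected payoff zero at every horizon. Yet with probability $\frac14$ it loses every hand. Breaking even in expectation is far from asymptotic safety.

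Here the agent could test several copies and keep the best. With adaptive opponents that reasoning breaks down, because the real opponent may learn to beat the copy that won the tests. A new copy lacks the real opponent's experience, much of which is private. We therefore arrange for the copies and the real opponent to gain experience in the same way.

### 4.2 The Ladder

A *ladder* has $n$ *members*: the real opponent and $n-1$ copies. Each member is assigned its own independent instance of the exploiter and a ledger $\ell_i$ of that member's winnings in ladder play. The ladder is *open* for member $i$ while $\ell_i$ is below a cap $g>0$, and *closed* otherwise. An exploiter is told this status and sees the rounds that it takes.

**Algorithm 1** One Epoch of the Ladder

```
ℓ_i ← 0 for every member i
for each round of the epoch do
  for each member i do
    if i's exploiter takes the round: it plays both hands against i
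    else if ℓ_i ≥ g: the default strategy plays both hands against i
    else: mark i active for this round
  list the active members i_1, ..., i_m by decreasing ℓ, ties by index
  if m ≥ 1 then
    hand 0: i_1 in seat 1, default strategy in seat 2
    hands r = 1, ..., m−1, in order: i_{r+1} in seat 1, i_r in seat 2
    hand m: default strategy in seat 1, i_m in seat 2
    y_r ← payoff to seat 1 in hand r, for r = 0, ..., m
    ℓ_{i_r} ← ℓ_{i_r} + y_{r−1} − y_r, for r = 1, ..., m
```

Every member plays seat 1 and then seat 2, just as in an ordinary round. The two hands involving the real opponent are the real hands. In each, the agent relays its observations to whichever program is due to play and makes that program's moves. All other hands are simulated.

A *fixed ladder* runs for one epoch and gives the real opponent a uniformly random index.

A *growing ladder* has nondecreasing sizes $n_j$, all powers of two, and caps $g_j$. Epoch $j\ge0$ consists of rounds $2^j\le t<2^{j+1}$. Set $n_{-1}=1$. At the start of epoch $j$, the agent creates $n_j/n_{j-1}-1$ independent ladders of size $n_{j-1}$. It simulates each from round 1 by this same procedure, with a copy in place of the real opponent. It inserts its own ladder at a uniformly random position among them and concatenates the member lists. Members and exploiters keep their memories, and only the ledgers are reset.

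### 4.3 Safety of the Ladder

The *record* of a member consists of its seed and the full history of it and its exploiter.

**Lemma 4.1.** *If $\nu=\mu$, then at the end of each epoch the real opponent's index is uniform and independent of the list of all members' records.*

*Proof.* We show inductively that this holds and that the list has the law of a fully simulated ladder. Both claims hold initially, since the seeds are independent draws from $\mu$.

A real hand and a simulated hand between the same programs have the same law, and Algorithm 1 never refers to which member is real. The conditional law of the next round's records is therefore the same for every value of the real index, so each round preserves both claims.

When ladders are joined, their lists are independent and identically distributed. The position of the real ladder is uniform and independent of them, so joining also preserves both claims. □

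The next lemma is the central estimate. It makes no assumption about how the members play.

**Lemma 4.2.** *After $T$ rounds of an epoch with $n$ members, for all outcomes of the hands, all $\lambda>0$ and all real $z$,*

$$\frac1n\sum_{i=1}^n(\ell_i-z)^+\le\frac Tn+\frac1\lambda\ln\!\left(1+e^{\lambda^2T/2-\lambda z}\right).$$

Money passes only between neighbors on the ladder and at its two ends. If we weight members by an increasing function of their ledgers, the weighted transfers telescope. The whole ladder then gains at most one weighted unit per round, however many members it has.

*Proof.* Let $\phi(s)=\lambda^{-1}\ln(1+e^{\lambda s})$. Then $\phi(s)\ge s^+$, and $\phi'$ is increasing with values in $(0,1)$. For $|x|\le1$, convexity of the exponential gives

$$e^{\lambda x}\le(\cosh\lambda)(1+x\tanh\lambda)\le e^{\lambda^2/2}(1+x\tanh\lambda).$$

Writing $p=\phi'(s)$ and using $\ln(1+u)\le u$, we obtain

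$$\phi\!\left(s+x-\tfrac\lambda2\right)-\phi(s)=\frac1\lambda\ln\!\left(1+p\,(e^{\lambda x-\lambda^2/2}-1)\right)\le\frac{\tanh\lambda}{\lambda}\,p\,x. \tag{3}$$

Let $\ell_i(t)$ be the ledger after $t$ rounds of the epoch, and define

$$\Phi_t=\sum_i\phi\big(\ell_i(t)-z+\lambda(T-t)/2\big).$$

Apply (3) to each term over one round. Inactive members have $x=0$. Member $i_r$ has $x=y_{r-1}-y_r$, and the corresponding weights satisfy $1\ge p_1\ge\dots\ge p_m\ge0$. Since $|y_r|\le\frac12$,

$$\sum_{r=1}^m p_r(y_{r-1}-y_r)=p_1y_0-\sum_{r=1}^{m-1}(p_r-p_{r+1})y_r-p_my_m\le\frac{p_1+(p_1-p_m)+p_m}{2}\le1.$$

As $0<\tanh\lambda\le\lambda$, it follows that $\Phi_{t+1}\le\Phi_t+1$. Hence

$$\sum_i(\ell_i(T)-z)^+\le\Phi_T\le T+n\,\phi(\lambda T/2-z). \qquad\square$$

**Theorem 4.3.** *Consider any game sequence with alternating seats, any opponent model and any exploiter.*

*(a) Run a fixed ladder of size $n$ with $g=\infty$ for $T$ rounds. Let $L$ be the agent's net loss in the passed rounds. Against an opponent of weight $w$,*

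$$\mathbb E[L^+]\le\frac{T}{nw}+2\sqrt{T\ln(e/w)}.$$

*If the exploiter always passes, this bounds the expected shortfall.*

*(b) Run a growing ladder with finite caps such that*

$$\sum_{j\ge0}\left(\frac{2^j}{n_jg_j}+\frac{2^j}{g_j^2}\,e^{-g_j^2/2^{j+3}}\right)<\infty. \tag{4}$$

*If the opponent is covered, then almost surely the ladder closes for it in only finitely many epochs.*

Lemma 4.2 says that few members win much, and Lemma 4.1 says that the real opponent is a typical member.

*Proof.* Let $\ell$ be the real opponent's ledger at the end of an epoch of length $T$. Write $\mathbb E_\mu$ and $\mathbb P_\mu$ for the case $\nu=\mu$. For $z>0$, the two lemmas with $\lambda=z/T$ give

$$\mathbb E_\mu[(\ell-z)^+]\le\frac Tn+\frac Tz\,e^{-z^2/(2T)}. \tag{5}$$

Conditional on the real opponent's seed, the law of the match does not depend on how that seed was drawn. So $\mu\ge w\nu$ implies $\mathbb E_\nu Z\le\mathbb E_\mu Z/w$ for every $Z\ge0$. Likewise, if the opponent is covered, every $\mathbb P_\mu$-null event is $\mathbb P_\nu$-null.

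For (a), we have $L=\ell$. Take $z=\sqrt{2T\ln(e/w)}$. Then

$$\mathbb E_\nu[L^+]\le z+\frac T{nw}+\frac{T}{ez}\le\frac T{nw}+\left(\sqrt2+\frac1{e\sqrt2}\right)\sqrt{T\ln(e/w)},$$

and the constant in parentheses is less than 2.

For (b), a ledger that reaches the cap stays fixed for the rest of the epoch. Markov's inequality and (5), with $T=2^j$ and $z=g_j/2$, give

$$\mathbb P_\mu(\text{the ladder closes in epoch }j)\le\frac{2\cdot2^j}{n_jg_j}+\frac{4\cdot2^j}{g_j^2}\,e^{-g_j^2/2^{j+3}}.$$

The Borel–Cantelli lemma proves the claim for $\mu$, and hence for every covered opponent. □

Against *any* opponent, the cap also ensures that

$$\text{the net loss on open passes in any initial part of epoch }j\text{ is at most }g_j+1. \tag{6}$$

Against covered opponents, we can now recover the rate obtained in [2] without an equilibrium.

**Corollary 4.4.** *With alternating seats, RWYW backed by a ladder of $O(\sqrt t\log^2t)$ members satisfies $W_T\ge-O(\sqrt{T\log\log T})$ almost surely against every covered opponent.*

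*Proof.* Let $n_j$ be the least power of two that is at least $(j+1)^22^{j/2}$, and let $g_j=\lceil4\sqrt{2^j\ln(j+2)}\,\rceil$. The terms of (4) are $O((j+1)^{-2})$. So almost surely there are finitely many closed passes. By (2) and (6),

$$W_T\ge-\sqrt T-\sum_{j\le\log_2T}(g_j+1)-O(1)=-O(\sqrt{T\log\log T}). \qquad\square$$

## 5 Methodology

We now choose an opponent model that covers every time-bounded program, an exploiter with a performance guarantee, and a ladder small enough to meet the time budget.

Fix an integer $d\ge2$. A *policy* is a program that starts afresh in each round $t$, receives $t$ as input, and plays both hands. It is cut off after $t^{d-1}$ steps, and the default strategy finishes the round. Let $\mathcal F_{t-1}$ contain everything that has happened before round $t$, including the opponent's private history. Let $u_t(\pi)$ be the expected payoff, given $\mathcal F_{t-1}$, if policy $\pi$ were to play round $t$.

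**Theorem 5.1.** *Let $d\ge2$ be an integer, and let $c\ge1$ be nondecreasing and satisfy (1). There is an agent, depending only on $c$ and $d$, with the following properties in every game sequence with alternating seats.*

1. *It runs in time $c(t)t^d$.*
2. *It is asymptotically safe against every opponent program that runs in time $t^d$.*
3. *Against every opponent, whatever its computing power, and for every policy $\pi$,*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\big(X_t-u_t(\pi)\big)\ge0\quad\text{almost surely.}$$

Property 3 says that the agent exploits a weak opponent as well as any policy would have on the same rounds. It also preserves the usual protection from an imperfect baseline. If some policy guarantees $-\varepsilon$ per round in expectation, the agent guarantees $-\varepsilon$ in the long run, even against unbounded opponents.

### 5.1 Opponent Model

Enumerate the programs as $P_1,P_2,\dots$ so that each appears infinitely often and $P_a$ can be decoded in $O(a)$ steps. The *clocked opponent $a$* runs $P_a$ until, in some round $t$, its total number of steps is about to exceed $at^d$. From then on it uses the default strategy forever.

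Our model chooses the clocked opponent $a$ with probability $2^{-a}$. Drawing such a copy and running it through round $t$ takes $O(at^d)$ steps.

### 5.2 Exploiter

Let $\pi_a$ be $P_a$ used as a policy. In epoch $j$ the exploiter has $K=j+1$ arms. Arm $0$ passes, and arm $a\in\{1,\dots,j\}$ takes the round using $\pi_a$.

The *nominal reward* $Y_t$ is $X_t$ in a taken round, $0$ for an open pass, and $-1$ for a closed pass. Let $\rho_t(a)$ be the conditional mean of the nominal reward of arm $a$ given $\mathcal F_{t-1}$. Thus $\rho_t(a)=u_t(\pi_a)$ for $a\ge1$.

The exploiter keeps a vector $R\in\mathbb R^K$, reset to zero in each epoch. In round $t$ it does the following.

1. Draw an arm $B_t$ with probabilities proportional to $R^+$, or uniformly if $R^+=0$.
2. Independently, with probability $1/K$, play a uniformly random arm $A_t$ and set $\hat Y_t(a)=K^2Y_t\mathbf 1\{a=A_t\}$. Otherwise play $B_t$ and set $\hat Y_t=0$.
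3. Add $\Delta_t(a)=\hat Y_t(a)-\hat Y_t(B_t)$ to each $R(a)$.

The following analysis is standard. We include it because we need the bound at every point of an epoch.

**Lemma 5.2.** *Let $D_s(a)$ be the sum of $\rho_t(a)-Y_t$ over the first $s$ rounds of epoch $j$. Against any opponent, almost surely, for all sufficiently large $j$,*

$$D_s(a)\le5\cdot2^j/(j+1)\quad\text{for all }s\le2^j\text{ and }0\le a\le j.$$

*Proof.* Given $\mathcal F_{t-1}$ and $B_t$, the vector $\hat Y_t$ has mean $\rho_t$. The choice of $B_t$ therefore gives $\mathbb E[\langle R^+,\Delta_t\rangle\mid\mathcal F_{t-1}]=0$. Also $|\Delta_t(a)|\le K^2$ and $\|(R+\Delta_t)^+\|_2\le\|R^++\Delta_t\|_2$. Hence the vector $R_s$ after $s\le2^j$ rounds satisfies $\mathbb E\|R_s^+\|_2^2\le K^52^j$.

The variable $\rho_t(a)-Y_t-\Delta_t(a)$ has absolute value at most $3K^2$. Its conditional mean is that of $\rho_t(B_t)-Y_t$, which is at most $2/K$. Thus

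$$D_s(a)\le R_s(a)+M_s(a)+2\cdot2^j/K,$$

where $M_s(a)$ is a mean-zero martingale with $\mathbb E[M_s(a)^2]\le9K^42^j$. Markov's inequality for $(R_s(a)^++|M_s(a)|)^2$ gives

$$\mathbb P\big(R_s(a)+M_s(a)>2^j/K\big)\le20K^72^{-j}.$$

Apply this to all $K$ arms at the checkpoints $s=\lceil h2^j/K\rceil$, for $h=1,\dots,K$. The total failure probability is at most $20K^92^{-j}$, which is summable in $j$. So almost surely, in all late epochs, $D_s(a)\le3\cdot2^j/K$ at every checkpoint. Every other time lies less than $2^j/K$ rounds after a checkpoint or the start of the epoch, and $D_s(a)$ changes by at most 2 per round. □

### 5.3 Proof of Theorem 5.1

*Parameters.* Let $n_j$ be the largest power of two that is at most $\min\{c(2^j),2^j\}$. By Cauchy condensation, (1) implies $\sum_j1/c(2^j)<\infty$, so $\sum_j1/n_j<\infty$. Put

$$\sigma_j=\sum_{i\ge j}\frac1{n_i},\qquad g_j=\left\lceil2^j\max\left\{\sqrt{\sigma_j},\ \frac1{j+1}\right\}\right\rceil.$$

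Then $g_j=o(2^j)$, and

$$\frac{2^j}{n_jg_j}\le\frac{\sigma_j-\sigma_{j+1}}{\sqrt{\sigma_j}}\le2\left(\sqrt{\sigma_j}-\sqrt{\sigma_{j+1}}\right),\qquad\frac{2^j}{g_j^2}\le\frac{(j+1)^2}{2^j}.$$

Thus (4) holds. The agent stores $(n_j,g_j)$ in its table and runs the growing ladder with the model and exploiter above.

*Running time.* Let $t$ lie in epoch $j$. By the end of round $t$, each of the $n_j-1$ copies has been run once through rounds $1,\dots,t$. This includes the copies created late. Each of the $n_j$ exploiters has used $O(t^d)$ steps. Since $n_j\le t$, sorting and bookkeeping cost $O(\log t)$ per member per round.

If the copies have program indices $a_1,a_2,\dots$, the total cost is therefore

$$O\big(t^d(1+a_1+\dots+a_{n_j-1})\big).$$

The indices are independent and identically distributed with mean 2. By the strong law of large numbers, the cost is almost surely $O(n_jt^d)$, and $n_j\le c(t)$. This proves property 1.

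*Exploitation.* In taken rounds and closed passes, $X_t\ge Y_t$. Open passes are covered by (6). So over any initial part of epoch $j$, we have $\sum X_t\ge\sum Y_t-g_j-1$. For each fixed arm $a$, Lemma 5.2 now gives, almost surely,

$$W_T\ge\sum_{t\le T}\rho_t(a)-\sum_{j\le\log_2T}\left(\frac{5\cdot2^j}{j+1}+g_j+1\right)-O(1)=\sum_{t\le T}\rho_t(a)-o(T). \tag{7}$$

The $O(1)$ term absorbs finitely many early epochs. Taking $a\ge1$ proves property 3.

*Safety.* Every clocked opponent has positive weight in the model. Against it, Theorem 4.3(b) shows that almost surely $\rho_t(0)=0$ for all large $t$. Then (7) with $a=0$ gives asymptotic safety.

Now let $P$ be any opponent program that runs in time $t^d$. For each $a$ with $P_a=P$, couple the match against $P$ with the match against clocked opponent $a$ by using the same random choices. The matches coincide on the event that $P$ uses at most $at^d$ steps through round $t$, for all $t$. Since $a$ can be arbitrarily large, these events increase to an event of probability one. This proves property 2. □

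For ordinary choices of $c$ no table is needed. For example, if $c(t)=(1+\log_2t)^2$, the caps $g_j=2^j/\lceil\sqrt{j+1}\,\rceil$ satisfy (4) and are $o(2^j)$.

## 6 Lower Bounds

We show that neither the time advantage nor the number of copies can be reduced. Both arguments use the ranking games of Sec. 4.1, and both apply to agents of any design.

### 6.1 The Threshold Is Exact

**Theorem 6.1.** *Let $d\ge2$ be an integer. There are a distribution over sequences of finite symmetric games, accessed through the simulator, and one opponent program running in time $t^d$, with the following property. If $c\ge1$ is nondecreasing and the series in (1) diverges, then every agent that runs in time $c(t)t^d$ has*

$$\liminf_{T\to\infty}W_T/T\le-\tfrac34$$

*almost surely over the games and the play.*

The games force both players to search for a good number. Each time the length of the match grows by a constant factor, the slower player has a chance of order $1/c(t)$ of finding the better one. A single such success outweighs all earlier play. Divergence of the series makes these successes recur forever.

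*Proof.* Stage $j\ge0$ consists of rounds $b\le t<8b$, where $b=8^j$. Its game is a ranking game on $N_j=b^{3d}$ numbers. The rankings are uniformly random and independent across stages.

At the start of stage $j$, the opponent draws $q_j=b^d$ numbers independently and uniformly. It finds the best of them using $q_j-1$ simulated hands, and names that number throughout the stage. It runs in time $t^d$.

Fix an integer $C\ge1$. It suffices to prove the conclusion almost surely on the event that the agent uses at most $Cc(t)t^d$ steps through round $t$, for all $t$. On this event, by the end of stage $j$ the agent has named at most

$$Q_j=\lceil C\,c(8b)(8b)^d\rceil+1$$

distinct numbers in that stage's game. This counts real and simulated hands, including simulations made before the stage began. We count the default number as the first one named.

Generate the rankings by deferred decisions. Let $U_{j,r}$ and $V_{j,r}$ be independent uniform variables on $[0,1]$, and make the opponent's draws in advance. In game $j$, the opponent's $r$th draw receives strength $U_{j,r}$, unless it repeats an earlier draw. The $r$th distinct number named by the agent receives strength $V_{j,r}$, unless it already has a strength. Numbers never drawn or named receive further independent uniform strengths. Ranking by strength gives the required distribution.

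Define

$$E_j=\left\{\max_{r\le q_j}U_{j,r}>\max_{r\le Q_j}V_{j,r}\right\}.$$

These events are independent. For some $\kappa>0$ depending only on $C$ and $d$,

$$\mathbb P(E_j)=\frac{q_j}{q_j+Q_j}\ge\frac{\kappa}{c(8^{j+1})}.$$

Since $c$ is nondecreasing, divergence in (1) implies $\sum_j1/c(8^{j+1})=\infty$. This series still diverges when restricted to $J=\{j\ge1:c(8^{j+1})\le j^2\}$, because the omitted terms have a finite sum. By the second Borel–Cantelli lemma, $E_j$ occurs for infinitely many $j\in J$, almost surely.

Let $F_j$ be the event that two of the opponent's draws in game $j$ coincide, or that one of them is among the agent's first $Q_j$ distinct numbers. To bound its probability, consider a modified match that assigns the strengths $U_{j,r}$ and $V_{j,r}$ without regard to coincidences. The two matches agree until the first coincidence. In the modified match, the numbers named by the agent are independent of the opponent's draws in game $j$. Hence, for $j\in J$,

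$$\mathbb P(F_j)\le\frac{q_j(q_j+Q_j)}{N_j}=O(j^28^{-dj}).$$

Almost surely only finitely many of these events occur. So $E_j\setminus F_j$ occurs infinitely often.

On $E_j\setminus F_j$, the opponent's number outranks every number that the agent plays in stage $j$. The agent loses 1 in each of the stage's $7b$ rounds, and it won at most $b-1$ before the stage. Therefore

$$\frac{W_{8b-1}}{8b-1}\le\frac{(b-1)-7b}{8b-1}\le-\frac34. \qquad\square$$

By Fubini's theorem, each such agent fails on almost every sequence drawn from this distribution. Together with Theorem 5.1, this shows that (1) is necessary and sufficient.

### 6.2 The Number of Copies Is Optimal

**Theorem 6.2.** *Fix positive integers $n,T,Q$, a rational $w\in(0,1]$, and $\eta>0$. Consider an agent that accesses the model only by drawing at most $n-1$ copies, and that plays at most $Q$ simulated hands. There are a finite game, a model, and an opponent of weight $w$ such that*

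$$\mathbb E[(-W_T)^+]\ge T\,\frac{1-(1-w)^n}{nw}-\eta.$$

We make strong moves so rare that the agent can learn them only from its copies. It then loses every hand whenever the real opponent outranks all of them.

*Proof.* Choose $M$ with $wM$ an integer. Form a ranking of $1,\dots,N$ by moving a uniformly random ordered list of $M$ distinct *strong* numbers to the top. The other numbers keep their usual order. The model chooses a strong number uniformly and always names it. The real opponent does the same with the top $wM$ numbers, so it has weight $w$.

Give the agent the numbers of all $n-1$ copies in advance. The real opponent outranks all of them with probability

$$\frac1{wM}\sum_{r=1}^{wM}\left(1-\frac rM\right)^{n-1}\ \longrightarrow\ \frac{1-(1-w)^n}{nw}\qquad(M\to\infty).$$

Consider a modified match in which every unsampled number named by the agent is treated as not strong. It agrees with the true match until the agent names an unsampled strong number. The agent's view in the modified match is determined by its own random choices, the sampled numbers, and the ranks of the copies and the real opponent. Given these, each unsampled number is strong with probability at most $M/(N-n)$. So the agent names an unsampled strong number with probability at most $2(Q+T)M/(N-n)$.

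If it does not, and the real opponent outranks all the copies, then $W_T=-T$. Taking $M$ large and then $N$ large proves the bound on average over rankings, and hence for some ranking. □

For $w=1$ the bound is $T/n-\eta$, which matches the first term of Theorem 4.3(a). For $nw\ge1$ it matches that term within a factor of $1-1/e$. A term of order $\sqrt T$ is also unavoidable, as shown by a game decided entirely by a fair coin.

## 7 Conclusion

When seats alternate, an agent does not have to solve a game to be asymptotically safe against time-bounded opponents. For games given by a simulator, it needs exactly a time advantage $c(t)$ with $\sum_t1/(t\,c(t))<\infty$. It can exploit weak opponents within the same budget. The statistic that makes this possible is the one RWYW already keeps, since realized winnings decide which simulated player the real opponent faces next.

The guarantee has limits. It does not cover an agent confined to one seat. Against opponents outside the time bound, we prove only the comparison with policies in Theorem 5.1(3). The model of Sec. 5.1 gives a realistic program a tiny weight, so its safety guarantee may take extremely long to become meaningful. Practical use would need an informative opponent model, and Theorems 4.3(a) and 6.2 quantify that dependence. The lower bounds concern simulator access, and a game with known structure may be easier.

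Two questions remain open. The first is whether a polylogarithmic advantage can give a shortfall close to $\sqrt T$, since Corollary 4.4 uses about $\sqrt t$ copies to reach that rate. The second is whether a model that can be conditioned on observed play, such as the neural network of [2], can be combined with the ladder to reduce the number of copies.
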